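# Discounting the Drift: Sharper Online Bounds for Curriculum Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Liu (2024) bound the adversarial error of a trained model by three terms: the average training objective, a sum of Wasserstein distances between successive adversarial distributions, and a remainder of order $\sqrt{(\log nT)^{3L+1}/(nT)}$. Here $T$ is the number of iterations, $n$ the batch size and $L$ the depth. The Wasserstein term grows linearly in $T$ if the attacks keep oscillating. We show that gradient descent discounts these oscillations, even for nonconvex losses. For smooth models with step size $\eta$ and attack radius $\delta$, the accumulated drift falls from $T\delta$ to $\eta\delta^2(\log T+\eta T)$, and this order is optimal. With fresh batches we also replace the remainder by an $(nT)^{-1/2}$ term with no complexity factor, plus a gradient-noise term. Without smoothness, we keep the original Wasserstein term and reduce the remainder to $1/(nT)+\delta/n$, which is optimal at fixed confidence. We also show that the original remainder is invalid when the same sample is reused.

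## 1 Introduction

Adversarial training alternates between attacking a model and updating it on the attacked examples (Madry et al. 2018). Curriculum methods strengthen the attack as training proceeds (Cai, Liu, and Song 2018; Zhang et al. 2020). In both cases the objective changes at every iteration, so small training objectives do not obviously imply a robust final model.

Shi and Liu (2024, Theorem 4.13) address this question. For Lipschitz networks of depth $L$, they state that with probability at least $1-\alpha$,

$$\epsilon^{adv}(h_T)\le\bar\epsilon+\mathcal O\Big(\frac1T\sum_{t=1}^T t\hat\Delta_t\Big)+\mathcal O\left(\sqrt{\frac{(\log nT)^{3L+1}+\log(1/\alpha)}{nT}}\right).\tag{1}$$

Here $\bar\epsilon$ is the average training objective, and $\hat\Delta_t$ is the Wasserstein distance between the adversarial examples of iterations $t-1$ and $t$. If these examples keep moving by a fixed fraction of the radius $\delta$, the second term has order $T\delta$, and the bound eventually becomes vacuous. The third term is exponential in the depth. It also requires fresh data: Eq. (1) is false when all iterations share the same $n$ examples (Proposition 5.3).

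In this paper, we improve both terms and keep the first. For gradient descent on a smooth model, we discount the drift of each iteration by a factor of order $\eta+1/(T-t+1)$ and make its cost quadratic. The resulting error terms vanish for $\eta=o(T^{-1/2})$ at constant radius, however much the attacks oscillate. For models that are only Lipschitz, including ReLU networks, we show that the second term of Eq. (1) already pays for the complexity of the class. Explicit examples establish the sharpness of both results.

## 2 Related Work

**Adversarial Training.** Adversarial Rademacher complexity (Xiao et al. 2024) and stability (Xiao et al. 2022) compare the population and empirical robust errors of one model. Shi and Liu (2024) compare the final error with the objectives met during training. Zhang et al. (2026, Theorem 3.1) extend that comparison to weighted averages and Hölder losses. In both works, the coefficient of a drift is the total weight of all preceding objectives, without any discount.

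Convergence analyses usually establish approximate stationarity. They assume a strongly concave inner problem (Sinha, Namkoong, and Duchi 2018) or use a Moreau envelope with a fixed parameter (Davis and Drusvyatskiy 2019; Jin, Netrapalli, and Jordan 2020). We bound the error of the last iterate and assume no concavity.

**Online Learning and Last-Iterate Analysis.** Eq. (1) builds on the time series bounds of Kuznetsov and Mohri (2020) and the sequential complexities of Rakhlin, Sridharan, and Tewari (2015). Block, Dagan, and Rakhlin (2021) sharpen the latter. Our online bounds contain no such complexity. The main one uses the online-to-batch argument of Cesa-Bianchi, Conconi, and Gentile (2004).

For convex objectives, harmonic weights arise in the last-iterate analyses of Shamir and Zhang (2013), Zamani and Glineur (2023), and Liu and Zhou (2024). Our potential combines their moving comparison points with the Moreau envelope, which removes the need for convexity. The way we absorb gradient noise follows Liu and Zhou. The logarithmic part of our lower bound adapts the construction of Harvey et al. (2019).

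## 3 Preliminaries

### 3.1 Statistical Learning Framework

Let $P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is a closed convex subset of a Euclidean space and $\mathcal Y\subseteq\mathbb R$. We use the metric $\|x-x'\|_p+|y-y'|$ on $\mathcal Z$. For a distribution $Q$, write $\epsilon_Q(h)=\mathbb E_Q\,\ell(h(x),y)$. All maps are assumed measurable, and $C,c>0$ denote universal constants.

**Assumption 3.1.** For every $h\in\mathcal H$, the function $(x,y)\mapsto\ell(h(x),y)$ is $\kappa$-Lipschitz and takes values in $[0,M]$.

This is assumed throughout. It holds in the setting of Shi and Liu, where $\kappa=\rho\sqrt{R^2+1}$ for a $\rho$-Lipschitz loss and $R$-Lipschitz hypotheses.

### 3.2 Adversarial Training

Let $B_\delta(x)=\{x'\in\mathcal X:\|x'-x\|_p\le\delta\}$. The adversarial error is

$$\epsilon^{adv}(h)=\mathbb E_P\max_{x'\in B_\delta(x)}\ell(h(x'),y),$$

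and $\hat\epsilon^{adv}$ is its empirical version. A curriculum is a fixed sequence $0\le\delta_0\le\dots\le\delta_T=\delta$. We put $\bar\delta=\frac1T\sum_{t<T}\delta_t$. Eq. (1) concerns a constant radius, for which $\bar\delta=\delta$.

At iteration $t\in\{0,\dots,T\}$, the attack $A_t$ sends $(x,y)$ to $(x',y)$, where $x'$ maximizes $\ell(h_t(\cdot),y)$ over $B_{\delta_t}(x)$. It is applied to a batch of $n$ examples, and $\hat Q_t$ is the empirical distribution of the attacked batch. For $t<T$ the learner then selects $h_{t+1}$ with

$$\epsilon_{\hat Q_t}(h_{t+1})\le\epsilon_{\hat Q_t}(h_t).\tag{2}$$

The average training objective is $\bar\epsilon=\frac1T\sum_{t=0}^{T-1}\epsilon_{\hat Q_t}(h_{t+1})$. We distinguish two protocols.

1) **Fixed sample.** Every batch is the same i.i.d. sample from $P$. We let $D$ be its empirical distribution.

2) **Online.** Every batch is a new i.i.d. sample from $P$, and $h_t,A_t$ are determined by the batches before $t$. We let $D=P$.

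Shi and Liu describe the update as gradient descent, and abstract it by Eq. (2). Sections 4.1 and 4.2 use the update itself.

**Assumption 3.2 (Smooth Gradient Training).** The hypotheses are indexed by a closed convex set $\Theta$ in a Euclidean space with norm $|\cdot|$. Put $\varphi(\theta,z)=\ell(h_\theta(x),y)$. The gradient $\nabla_\theta\varphi$ has norm at most $G$, is $\beta$-Lipschitz in $\theta$, and is $\Lambda$-Lipschitz in $z$. The iterates are $h_t=h_{\theta_t}$, where

$$\theta_t=\Pi_\Theta\big(\theta_{t-1}-\eta_t\,\mathbb E_{\hat Q_{t-1}}\nabla_\theta\varphi(\theta_{t-1},z)\big).$$

Here $\Pi_\Theta$ is the Euclidean projection, and the step sizes $0<\eta_t\le1/(2\beta)$ are fixed in advance.

These smoothness conditions are standard (Sinha, Namkoong, and Duchi 2018; Xiao et al. 2022). They hold for networks of any depth with twice continuously differentiable activations and loss, on compact parameter and data sets. The constants depend on the architecture.

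### 3.3 Wasserstein Distance

Let $W_1(Q,Q')$ be the infimum of the expected distance over all couplings of $Q$ and $Q'$. Since $W_1\le W_q$, our upper bounds also hold with $W_q$ for $q\ge1$. Let $Q_t$ be the image of $D$ under $A_t$, and define

$$\Delta_t=W_1(Q_{t-1},Q_t),\qquad \hat\Delta_t=W_1(\hat Q_{t-1},\hat Q_t),$$

$$J=\frac1T\sum_{t=1}^Tt\Delta_t,\qquad \hat J=\frac1T\sum_{t=1}^Tt\hat\Delta_t.$$

Attacking the same example with $A_{t-1}$ and $A_t$ shows that $\Delta_t\le2\delta_t$. For a fixed sample, $\Delta_t=\hat\Delta_t$.

## 4 Theoretical Analysis for Adversarial Training

We proceed in three steps. (i) We discount the drift for a fixed sample. (ii) We prove our main theorem in the online protocol. (iii) We drop Assumption 3.2 and find the optimal remainder that accompanies the original drift term. All proofs are in the Appendix.

### 4.1 Discounted Error Bound of Each Iteration

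**Definition 4.1 (Discounted Drift).** Let $\tau_t=\eta_t+\dots+\eta_T$ and

$$\omega_t=\min\Big\{1,\ \frac{4\eta_t}{\tau_t}+4\beta\eta_t\Big\},$$

$$m_t=\min\{\kappa,\eta_tG\Lambda\}\,\Delta_t,\qquad c_t=\min\{\kappa\Delta_t,\ 2\eta_t\Lambda^2\Delta_t^2\}.$$

The discounted drift is

$$J^*=\frac1T\sum_{t=1}^T\big(m_t+(t-1)\,\omega_tc_t\big).$$

Term by term, $J^*\le\kappa J$.

**Proposition 4.2.** *Under Assumption 3.2 with a fixed sample, for every $s\in\{1,\dots,T\}$,*

$$\hat\epsilon^{adv}(h_T)\le\epsilon_{\hat Q_{s-1}}(h_s)+\kappa(\delta-\delta_{s-1})+m_s+\sum_{t>s}\omega_tc_t.$$

At constant radius, this improves the estimate $\kappa\sum_{t\ge s}\Delta_t$ of Shi and Liu (Proposition 4.2) for every $s$. It therefore improves every weighted average of those estimates.

To pass to the population error, let $\sigma_i$ be independent uniform signs and put

$$\widehat{\mathcal R}=\frac2n\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i\max_{x'\in B_\delta(x_i)}\ell(h(x'),y_i).$$

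With probability at least $1-\alpha$, every $h$ satisfies $\epsilon^{adv}(h)-\hat\epsilon^{adv}(h)\le\widehat{\mathcal R}+3M\sqrt{\log(2/\alpha)/(2n)}$ (Bartlett and Mendelson 2002; in this form, Shi and Liu, Proposition 4.4). Averaging Proposition 4.2 over $s$ gives the following.

**Theorem 4.3.** *Under Assumption 3.2 with a fixed sample, with probability at least $1-\alpha$,*

$$\epsilon^{adv}(h_T)\le\bar\epsilon+\kappa(\delta-\bar\delta)+J^*+\widehat{\mathcal R}+3M\sqrt{\frac{\log(2/\alpha)}{2n}}.$$

### 4.2 An Online Bound without Sequential Complexity

From now on, $\alpha\in(0,1)$, $u=\log(4/\alpha)$ and $\eta_{\max}=\max_t\eta_t$.

**Theorem 4.4 (Main Theorem).** *Under Assumption 3.2 in the online protocol, with probability at least $1-\alpha$,*

$$\epsilon^{adv}(h_T)\le\bar\epsilon+\kappa(\delta-\bar\delta)+J^*+M\sqrt{\frac{u}{2nT}}+\frac{G^2}{n}\Big(20\sum_{t=1}^T\omega_t\eta_t+45\,\eta_{\max}u\Big).\tag{3}$$

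For a constant step size $\eta$, put $K_T=1+\log T+\beta\eta T$. Then $\sum_t\omega_t\le4K_T$, and $\Delta_t\le2\delta$ gives

$$J^*\le2\eta G\Lambda\delta+32\,\eta\Lambda^2\delta^2K_T.\tag{4}$$

We can thus eliminate the Wasserstein distances.

**Corollary 4.5.** *In Theorem 4.4, let the step size and the radius be constant. With probability at least $1-\alpha$,*

$$\epsilon^{adv}(h_T)\le\bar\epsilon+M\sqrt{\frac{u}{2nT}}+C\eta\Big[\Big(\Lambda^2\delta^2+\frac{G^2}{n}\Big)K_T+G\Lambda\delta+\frac{G^2u}{n}\Big].$$

**Comparison with Eq. (1).** The first term is unchanged. If $\Delta_t\ge c\delta$ for all $t$, the undiscounted drift has order $T\delta$. In contrast, every error term in Corollary 4.5 tends to zero when $\eta=o(T^{-1/2})$. For example, $\eta=T^{-3/4}$ gives

$$\epsilon^{adv}(h_T)\le\bar\epsilon+\mathcal O(T^{-1/2}),$$

although the total step length $\eta T$ tends to infinity. With this step size, the gradient-noise term is $\mathcal O(1/(n\sqrt T))$. The leading sampling term is then $M\sqrt{u/(2nT)}$, with no dependence on the architecture and no factor $(\log nT)^{(3L+1)/2}$.

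**Effect of the Curriculum.** Eq. (3) separates two sources of drift. Increasing the radius costs $\kappa(\delta-\bar\delta)$ in total, and a fixed linear loss attains this cost. Oscillation at iteration $t$ adds at most

$$\omega_tc_t\le32\Lambda^2(\eta_t\delta_t)^2(\beta+1/\tau_t)$$

to the accumulated drift. This part of the bound is reduced by using small radii while the step size is large.

### 4.3 Analysis of the Generated Adversarial Examples

We now assume only Assumption 3.1 and Eq. (2). In this generality the weights $t/T$ are attained (Proposition 5.3), but the remainder can still be improved.

**Theorem 4.6.** *In the online protocol, if $T\ge Cu$, then with probability at least $1-\alpha$,*

$$\epsilon^{adv}(h_T)\le\bar\epsilon+C\kappa\hat J+C\Big(\frac{Mu^{3/2}}{nT}+\frac{\kappa\delta u}{n}\Big).\tag{5}$$

**Remark 4.7.** The first two terms are those of Eq. (1), and $\mathcal H$ may be any class satisfying Assumption 3.1. At fixed confidence and $T\le n$, the remainder is $\mathcal O(1/n)$. This improves Eq. (1) by the factor $\sqrt{n/T}\,(\log nT)^{(3L+1)/2}$. For much larger $T$, the term $\kappa\delta/n$ can exceed the remainder of Eq. (1), but Proposition 5.3 shows that it cannot be omitted.

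No complexity term is needed because $\hat J$ compares different batches and so contains their sampling noise. For the same reason, $\hat J$ can be large. Theorem 4.4 does not have this drawback.

## 5 Worst-Case Examples

### 5.1 Setup

We call $\epsilon^{adv}(h_T)-\bar\epsilon$ the *gap*. All examples have a constant radius, and the attacker may break ties in any way. They show sharpness under the stated assumptions, rather than for a particular architecture.

### 5.2 Results and Analysis

**Proposition 5.1 (Drift).** *For all $T\ge1$, all $\beta,\Lambda,\delta>0$ and every constant step size $\eta\le1/(2\beta)$, there is a problem satisfying Assumption 3.2, with $P$ a point mass, whose gap is at least*

$$\tfrac1{20}\,\eta\Lambda^2\delta^2K_T\ \ge\ cJ^*.$$

Thus both $\log T$ and $\beta\eta T$ are necessary in Eq. (4), in either protocol and for every $n$.

**Proposition 5.2 (Gradient Noise).** *Let $G>0$, $\eta\le1/(2\beta)$ and $\beta^2\eta^2T\le n$. There is an online problem satisfying Assumption 3.2, with $\delta=0$ and $M\le\frac{\eta G^2}{n}(1+\beta\eta T)$, whose gap is at least $c\,\frac{\eta G^2}{n}(1+\beta\eta T)$ with probability at least $1/2$.*

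In this range, and at fixed confidence, the last term of Eq. (3) is necessary apart from its $\log T$ part.

**Proposition 5.3 (Limits of Eq. (1)).** *There are problems satisfying Assumption 3.1 and Eq. (2) with each of the following properties.*

*(a) With a fixed sample, $M=1$ and $\hat J=0$, and for every $T$ the gap is at least $1/(4\sqrt n)$ with probability at least $3/32$.*

*(b) The gap equals $\kappa\hat J=\kappa\delta(T+1)/2$.*

*(c) Online, with probability at least $1/2$, $\hat J=0$ and the gap is $M/(2n(T+1))$.*

*(d) Online, with probability at least $1/2$, $\hat J=0$ and the gap is $\kappa\delta/(2n)$.*

Letting $T\to\infty$ in (a) contradicts Eq. (1) for a fixed sample. The same example, run online, shows that the term $M/\sqrt{nT}$ in Eq. (3) is necessary. Parts (c) and (d) match the remainder of Eq. (5).

## 6 Conclusion

We have sharpened both error terms in the online bound for adversarial training. For smooth models, gradient descent discounts the drift of the adversarial examples, and we determine the worst-case order of what accumulates. For Lipschitz models trained on fresh batches, the original drift term makes a complexity term unnecessary. Whether a discount holds for ReLU networks under natural conditions remains open.

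## Appendix A: Proofs for Gradient Training

### A.1 A One-Step Inequality

Define

$$F_t(\theta)=\mathbb E_D\max_{x'\in B_{\delta_t}(x)}\ell(h_\theta(x'),y),\qquad f_t(\theta)=\epsilon_{Q_t}(h_\theta),\qquad \hat f_t(\theta)=\epsilon_{\hat Q_t}(h_\theta).$$

Then $f_t\le F_t$, with equality at $\theta_t$. Put $b_t=\kappa(\delta_t-\delta_{t-1})$. Since $\mathcal X$ is convex, we can shrink any perturbation toward $x$, so $F_t\le F_{t-1}+b_t$.

Let $r_t=|\theta_t-\theta_{t-1}|\le\eta_tG$, and let $\Gamma_t=f_t(\theta_t)-f_{t-1}(\theta_t)$ be the attacker's gain. Assumption 3.1 gives $\Gamma_t\le\kappa\Delta_t$. Moreover, $f_t-f_{t-1}$ is at most $b_t$ at $\theta_{t-1}$, and its gradient has norm at most $\Lambda\Delta_t$. Hence $\Gamma_t\le b_t+\Lambda\Delta_tr_t$. These two estimates imply

$$\Gamma_t\le b_t+m_t,\qquad \Gamma_t-\frac{r_t^2}{8\eta_t}\le b_t+c_t.\tag{6}$$

Our potential is a Moreau envelope whose parameter shrinks to zero. Set $\tau_{T+1}=0$ and

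$$\lambda_t=\tfrac14\min\{\tau_{t+1},1/\beta\},\qquad a_t=\frac{\eta_t}{\lambda_t+\eta_t}\le\omega_t.$$

For $t<T$ define

$$V_t=\min_{\vartheta\in\Theta}\Big\{F_t(\vartheta)+\frac{|\theta_t-\vartheta|^2}{2\lambda_t}\Big\},$$

and let $\vartheta_t$ be a minimizer. Put $V_T=F_T(\theta_T)$. For $t\ge1$, the choice $\vartheta=\theta_t$ and Eq. (6) give

$$V_t\le F_t(\theta_t)\le f_{t-1}(\theta_t)+b_t+m_t.\tag{7}$$

**Lemma A.1.** *Let $\xi_t=\nabla(\hat f_{t-1}-f_{t-1})(\theta_{t-1})$ and $v_t=\theta_{t-1}-\vartheta_{t-1}$. For $1\le t\le T$,*

$$V_t-V_{t-1}\le b_t+\omega_tc_t+2\omega_t\eta_t|\xi_t|^2+X_t,\qquad X_t=-a_t\langle\xi_t,v_t\rangle-\frac{a_t^2}{4\eta_t}|v_t|^2.$$

*Proof.* Write $\vartheta=\vartheta_{t-1}$ and $f=f_{t-1}$, and drop the index $t$ from $a,\eta,\xi,v,r$. The optimality condition for the projection gives

$$\langle\nabla f(\theta_{t-1})+\xi,\ \theta_t-\vartheta\rangle\le\frac{|v|^2-|\theta_t-\vartheta|^2-r^2}{2\eta}.$$

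Expanding both $f(\theta_t)$ and $f(\vartheta)$ at $\theta_{t-1}$ gives

$$f(\theta_t)-f(\vartheta)\le\langle\nabla f(\theta_{t-1}),\ \theta_t-\vartheta\rangle+\frac\beta2(r^2+|v|^2).$$

Combine these, using $\beta\eta\le1/2$ and $|\xi|r\le r^2/(8\eta)+2\eta|\xi|^2$:

$$\frac{|\theta_t-\vartheta|^2}{2\eta}\le f(\vartheta)-f(\theta_t)+\frac{1+\beta\eta}{2\eta}|v|^2-\frac{r^2}{8\eta}+2\eta|\xi|^2-\langle\xi,v\rangle.\tag{8}$$

In the definition of $V_t$, average the values at $\theta_t$ and $\vartheta$ with weights $a$ and $1-a$. Since $(1-a)/\lambda_t=a/\eta$,

$$V_t\le aF_t(\theta_t)+(1-a)F_t(\vartheta)+\frac{a}{2\eta}|\theta_t-\vartheta|^2.$$

This also holds for $t=T$, where $a=1$. Now insert Eq. (8). The inequalities $f\le F_{t-1}$ and $F_t\le F_{t-1}+b_t$, together with Eq. (6), yield

$$V_t\le F_{t-1}(\vartheta)+b_t+ac_t+2a\eta|\xi|^2-a\langle\xi,v\rangle+\frac{a(1+\beta\eta)}{2\eta}|v|^2.\tag{9}$$

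We have $\lambda_{t-1}\le\lambda_t+\eta/4$, $\beta\eta\lambda_{t-1}\le\eta/4$ and $a\lambda_{t-1}/2\le\eta/2$. Adding these gives $\lambda_{t-1}(1+\beta\eta+a/2)\le\lambda_t+\eta=\eta/a$, that is,

$$\frac{a(1+\beta\eta)}{2\eta}\le\frac1{2\lambda_{t-1}}-\frac{a^2}{4\eta}.$$

Substitute this into Eq. (9) and use $F_{t-1}(\vartheta)+|v|^2/(2\lambda_{t-1})=V_{t-1}$. ∎

### A.2 Proof of Proposition 4.2

For a fixed sample, $\xi_t=0$, $X_t\le0$ and $V_T=\hat\epsilon^{adv}(h_T)$. Sum Lemma A.1 over $t>s$ and apply Eq. (7) at $s$. Finally, $\sum_{t\ge s}b_t=\kappa(\delta-\delta_{s-1})$. ∎

### A.3 Proof of Theorem 4.4

Now $V_T=\epsilon^{adv}(h_T)$. Let $e_t=f_{t-1}-\hat f_{t-1}$. Sum Lemma A.1 over $t>s$, apply Eq. (7), and average over $s=1,\dots,T$:

$$V_T\le\bar\epsilon+\kappa(\delta-\bar\delta)+J^*+\frac1T\sum_te_t(\theta_t)+\sum_t2\omega_t\eta_t|\xi_t|^2+\sum_t\frac{t-1}{T}X_t.\tag{10}$$

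The point $\theta_t$ depends on batch $t-1$. We compare it with

$$\tilde\theta_t=\Pi_\Theta\big(\theta_{t-1}-\eta_t\nabla f_{t-1}(\theta_{t-1})\big),$$

which, like $v_t$, is determined before that batch is drawn. We have $|\theta_t-\tilde\theta_t|\le\eta_t|\xi_t|$, and $\nabla e_t$ is $2\beta$-Lipschitz. With $\tilde\xi_t=\nabla e_t(\tilde\theta_t)$,

$$e_t(\theta_t)\le e_t(\tilde\theta_t)+\eta_t|\tilde\xi_t||\xi_t|+\beta\eta_t^2|\xi_t|^2\le e_t(\tilde\theta_t)+\frac{\eta_t}2|\tilde\xi_t|^2+\eta_t|\xi_t|^2.\tag{11}$$

Put $\sigma^2=G^2/n$. Each of the following four estimates fails with probability at most $e^{-u}$.

*(i) The losses.* The sum $n\sum_te_t(\tilde\theta_t)$ consists of $nT$ martingale differences, each with conditional range of length at most $M$. By the Azuma–Hoeffding inequality,

$$\frac1T\sum_te_t(\tilde\theta_t)\le M\sqrt{\frac{u}{2nT}}.$$

*(ii) The cross terms.* Given the batches before $t-1$, Hoeffding's lemma yields $\mathbb E\,e^{k\langle\xi_t,v_t\rangle}\le e^{k^2\sigma^2|v_t|^2/2}$ for all real $k$. Thus, conditionally, $\mathbb E\,e^{\gamma X_t}\le1$ for $0\le\gamma\le1/(2\eta_{\max}\sigma^2)$. Iterating and applying Markov's inequality gives

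$$\sum_t\frac{t-1}TX_t\le2\eta_{\max}\sigma^2u.$$

*(iii), (iv) The squared noises.* Conditionally, $\mathbb E|\xi_t|\le\sigma$, and McDiarmid's inequality gives $\mathbb P(|\xi_t|>\sigma+x)\le e^{-x^2/(2\sigma^2)}$. So $|\xi_t|^2/\sigma^2$ is stochastically dominated by $2+4\mathcal E$, where $\mathcal E$ is standard exponential. For $0\le k\le1/8$,

$$\mathbb E\,e^{k|\xi_t|^2/\sigma^2}\le\frac{e^{2k}}{1-4k}\le e^{10k}.$$

For fixed weights $0\le w_t\le\bar w$, iteration and Markov's inequality then give

$$\sum_tw_t|\xi_t|^2\le\sigma^2\Big(10\sum_tw_t+8\bar wu\Big).$$

The same argument applies to $\tilde\xi_t$. For $\xi_t$, take $w_t=(2\omega_t+1/T)\eta_t$ and $\bar w=3\eta_{\max}$. For $\tilde\xi_t$, take $w_t=\eta_t/(2T)$ and $\bar w=\eta_{\max}/2$.

Estimates (ii)–(iv) contribute at most $\sigma^2(20\sum_t\omega_t\eta_t+15\eta_{\max}+30\eta_{\max}u)$ to Eqs. (10) and (11). Since $u\ge1$ and $4e^{-u}=\alpha$, Eq. (3) follows. ∎

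## Appendix B: Proof of Theorem 4.6

Rescale the loss so that $M=1$. Write $\mu f=\int f\,d\mu$, and let $\|\mu\|$ be the supremum of $|\mu f|$ over all $\kappa$-Lipschitz $f:\mathcal Z\to[0,1]$. Define

$$Y_t=\|\hat Q_t-\hat Q_{t-1}\|\le\kappa\hat\Delta_t,\qquad I=\{t:T/2<t\le T\},\qquad S=\sum_{t\in I}Y_t\le2\kappa\hat J.$$

Let $f$ be the loss of $h_T$. As in Shi and Liu, alternating Eq. (2) with $\epsilon_{\hat Q_t}(h_t)\le\epsilon_{\hat Q_{t-1}}(h_t)+Y_t$ gives $\hat Q_Tf\le\epsilon_{\hat Q_j}(h_{j+1})+\sum_{t>j}Y_t$ for each $j<T$. Averaging over $j$,

$$\hat Q_Tf\le\bar\epsilon+\kappa\hat J.\tag{12}$$

It remains to compare $Q_Tf=\epsilon^{adv}(h_T)$ with $\hat Q_Tf$.

**Step 1: Some iteration has small sampling error.** Let $\mathbb E_t$ denote expectation given the batches before $t$, and put $\mu_t=\mathbb E_tY_t$. Jensen's inequality and the triangle inequality give

$$\|Q_t-\hat Q_{t-1}\|\le\mu_t,\qquad \mathbb E_t\|\hat Q_t-Q_t\|\le2\mu_t.\tag{13}$$

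For a sum $Z=\sum_i\zeta_i$ of independent symmetric vectors in a separable Banach space, the Hoffmann-Jørgensen and Lévy inequalities give

$$\mathbb E\|Z\|^2\le C\big((\mathbb E\|Z\|)^2+\mathbb E\max_i\|\zeta_i\|^2\big),\qquad \mathbb E\max_i\|\zeta_i\|\le2\,\mathbb E\|Z\|$$

(Ledoux and Talagrand 1991, Theorem 6.20 and Proposition 2.3). Apply them to $Z=\hat Q_t-\hat Q_t'$, where $\hat Q_t'$ is a conditionally independent copy of $\hat Q_t$. Here $\|\zeta_i\|\le1/n$ and $\mathbb E_t\|Z\|\le2\mu_t$. Also $Y_t\le\mu_t+\|\hat Q_t-Q_t\|$ and $\mathbb E_t\|\hat Q_t-Q_t\|^2\le\mathbb E_t\|Z\|^2$. Hence, for a universal $C_0\ge1$,

$$\mathbb E_tY_t^2\le C_0\,\mu_t(\mu_t+1/n).$$

The nonnegative variable $U_t=Y_t/(\mu_t+1/n)$ thus satisfies $\mathbb E_tU_t^2\le C_0\mathbb E_tU_t$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb E_te^{-U_t/C_0}\le e^{-\mathbb E_tU_t/(2C_0)}$. So with probability at least $1-e^{-u}$,

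$$\sum_{t\in I}\frac{\mu_t}{\mu_t+1/n}\le2\sum_{t\in I}\frac{Y_t}{\mu_t+1/n}+2C_0u.$$

Let $s\in I$ minimize $\mu_t$, and write $\mu=\mu_s$. The last display implies $T\mu/2\le2S+2C_0u(\mu+1/n)$. For $T\ge8C_0u$, this and Eq. (13) give

$$\mu\le\frac{8S}{T}+\frac{8C_0u}{nT},\qquad \|\hat Q_T-Q_s\|\le S+\mu.\tag{14}$$

**Step 2: Transfer to the final attack.** Condition on the batches before $T$. This fixes $f$, $s$, $\mu$, $Q_s$ and $Q_T$. Let $\Phi,\hat\Phi,\Psi$ be the distribution functions of $f$ under $Q_T,\hat Q_T,Q_s$, respectively. Put

$$w=\int|\Phi-\Psi|\ \ge\ Q_Tf-Q_sf,\qquad g=\min\{\Psi,1-\Psi\}.$$

The $L_1$ distance between the distribution functions of $f$ under two measures is at most their distance in $\|\cdot\|$. Indeed, it is a difference of expectations of a 1-Lipschitz function of $f$, and that function can be shifted to take values in $[0,1]$. In particular, $\int|\hat\Phi-\Psi|\le S+\mu$.

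A centered binomial variable $X$ of variance $v$ has $\mathbb EX^4\le3v^2+v$. Hölder's inequality then gives $\mathbb E|X|\ge\frac12\min\{v,\sqrt v\}$. Apply this at every threshold to a new sample of size $n$ from $Q_s$, integrate, and use Eq. (13). As in Bobkov and Ledoux (2019), we obtain

$$\int\min\{g,\sqrt{g/n}\}\le C\mu.\tag{15}$$

Put $q=u/n$ and $b=2\kappa\delta$. Since $|f\circ A_T-f\circ A_s|\le b$, we have $\Psi(x-b)\le\Phi(x)\le\Psi(x+b)$ and $w\le b$. We claim that with probability at least $1-e^{-u}$,

$$w\le2(S+\mu)+C(\sqrt u\,\mu+bq).\tag{16}$$

This is immediate if $q\ge1/2$. Otherwise, let $x_0$ and $x_1$ be the smallest points at which $\Psi$ reaches $q$ and $1-q$. Then $g\ge q$ on $[x_0,x_1)$ and $g\le q$ elsewhere. For $B=[x_0-b,x_1+b]$,

$$\int_{B^c}|\Phi-\Psi|\le\int_{B^c}\big(\Psi(x+b)-\Psi(x-b)\big)dx=\int_{x_0-2b}^{x_0}\Psi+\int_{x_1}^{x_1+2b}(1-\Psi)\le4bq.$$

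The moment form of Bernstein's inequality gives, at each threshold,

$$\big(\mathbb E|\hat\Phi-\Phi|^u\big)^{1/u}\le C\Big(\sqrt{q\min\{\Phi,1-\Phi\}}+q\Big).$$

Also $\min\{\Phi,1-\Phi\}\le g+|\Phi-\Psi|$. By the inequalities of Minkowski and Markov, with probability at least $1-e^{-u}$,

$$\int_B|\hat\Phi-\Phi|\le C\int_B\Big(\sqrt{qg}+\sqrt{q|\Phi-\Psi|}+q\Big)\le\frac w2+C'\int_B(\sqrt{qg}+q).$$

On $[x_0,x_1)$, the last integrand is at most $2\sqrt u\min\{g,\sqrt{g/n}\}$. The rest of $B$ has length $2b$, and there the integrand is at most $2q$. By Eq. (15), the last integral is at most $C(\sqrt u\,\mu+bq)$. Now Eq. (16) follows from

$$w\le\int_{B^c}|\Phi-\Psi|+\int_B|\hat\Phi-\Phi|+\int|\hat\Phi-\Psi|.$$

Finally, $Q_Tf\le Q_sf+w\le\hat Q_Tf+S+\mu+w$. Combining Eqs. (12), (14) and (16) with $\sqrt u\le T$ proves Eq. (5). The failure probability is at most $2e^{-u}\le\alpha$. ∎

## Appendix C: Proofs for the Examples

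For Propositions 5.1 and 5.2, take $p=2$, label $0$, the absolute loss and $\theta_0=0$. Let $\mathbf e_i$ denote the coordinate vectors. We specify $\varphi(\theta,x)=h_\theta(x)$ up to an additive constant, which makes it nonnegative and cancels in the gap. For $s>0$ define

$$\psi_s(\theta)=\frac{\beta s^2}{\pi^2}\sum_i\Big(1-\cos\frac{\pi\theta^{(i)}}{s}\Big).$$

Its gradient is $\beta$-Lipschitz and vanishes when all coordinates lie in $\{0,-s\}$. Each coordinate equal to $-s$ contributes $2\beta s^2/\pi^2$ to $\psi_s$. Also $|\nabla\psi_s(\theta)|\le\beta|\theta|$ and $0\le\psi_s(\theta)\le\beta|\theta|^2/2$.

### C.1 Proof of Proposition 5.1

We give two problems in $\mathbb R^{T+1}$. In both, the clean input is $0$, $\mathcal X$ is the convex hull of $0,x_0,\dots,x_T$ with $|x_t|\le\delta$, and $\Theta$ is the convex hull of the iterates described below.

*First problem.* Let $k_i=1/(2(T-i))$ for $i<T$, and set

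$$x_t=\frac{\delta}{\sqrt2}\Big(\mathbf e_t-\sum_{i<t}k_i\mathbf e_i\Big),\qquad \varphi(\theta,x)=\Lambda\langle\theta,x\rangle.$$

Suppose the attacker has played $x_0,\dots,x_{t-1}$. With $s=\eta\Lambda\delta/\sqrt2$, we have

$$\theta_t^{(i)}=-s\big(1-(t-1-i)k_i\big)\in[-s,-s/2]\quad(i<t),$$

and the other coordinates vanish. So $x_t$ maximizes $\langle\theta_t,\cdot\rangle$ over $\mathcal X$, and the induction continues.

Put $A=\eta\Lambda^2\delta^2/2$. The value $\varphi(\theta_t,x_t)$ lies between $\frac A2\sum_{i<t}k_i$ and $A\sum_{i<t}k_i$. The next update lowers $\varphi(\cdot,x_t)$ by $\eta\Lambda^2|x_t|^2\ge A$. Since $\frac1T\sum_{t<T}\sum_{i<t}k_i\le\frac12$, we get $\bar\epsilon\le-A/2$. The final error is at least $\frac A4\log T$. The gap is therefore at least $\eta\Lambda^2\delta^2(1+\log T)/8$.

*Second problem.* Let $x_t=\delta\mathbf e_t$, $s=\eta\Lambda\delta$ and $\varphi(\theta,x)=\Lambda\langle\theta,x\rangle+\psi_s(\theta)$. By induction, $\theta_t=-s\sum_{i<t}\mathbf e_i$ and $x_t$ is an optimal attack. Thus

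$$\varphi(\theta_t,x_t)=\frac{2\beta s^2t}{\pi^2},\qquad \varphi(\theta_t,x_{t-1})=\frac{2\beta s^2t}{\pi^2}-\eta\Lambda^2\delta^2.$$

The gap is $\eta\Lambda^2\delta^2\big(1+\beta\eta(T-1)/\pi^2\big)\ge\beta\eta^2\Lambda^2\delta^2T/10$.

The larger of the two gaps is at least $\eta\Lambda^2\delta^2K_T/20$. In both problems we may take $G=\Lambda\delta(1+\beta\eta\sqrt T)$, so Eq. (4) gives $J^*\le C\eta\Lambda^2\delta^2K_T$. ∎

### C.2 Proof of Proposition 5.2

Let the input be uniform on $\mathbf e_1,\dots,\mathbf e_N$, where $N=2(nT)^2$, and let $\mathcal X$ be their convex hull. Put $s=\eta G/(2n)$ and

$$\varphi(\theta,x)=\frac G2\langle\theta,x\rangle+\psi_s(\theta),\qquad \Theta=\{\theta\in[-s,0]^N:\|\theta\|_1\le nTs\}.$$

On $\Theta$ we have $|\theta|^2\le nTs^2$. Hence the gradient has norm at most $G$, and the range of $\varphi$ has length at most $\frac{\eta G^2}{4n}(1+\beta\eta T/2)$.

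With probability at least $1/2$, all $nT$ training inputs are distinct. Each update then moves $n$ new coordinates from $0$ to $-s$. The gap is

$$\frac{Gs}{2}\Big(1-\frac{nT}N\Big)+\frac{n\beta s^2(T-1)}{\pi^2}\ \ge\ \frac{\eta G^2}{4n}\Big(\frac12+\frac{\beta\eta(T-1)}{\pi^2}\Big).\qquad∎$$

### C.3 Proof of Proposition 5.3

(a) Let $\mathcal X=\{0\}$, let the labels be fair $\{0,1\}$-valued coins, and use the squared loss. Take bias-free networks whose activation vanishes at $0$. Every prediction is $0$, gradient descent never moves, and $\hat J=0$. The adversarial error is $1/2$, while $\bar\epsilon$ is the mean of the $n$ labels. By the Paley–Zygmund inequality and symmetry, a sum of $n$ uniform signs is at most $-\sqrt n/2$ with probability at least $3/32$. On this event the gap is at least $1/(4\sqrt n)$. In the online protocol the same calculation applies with $nT$ labels, and $\Delta_t=0$ and $G=0$.

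(b) Let $\mathcal X=[0,\delta]$, let $P$ be the point mass at $(0,0)$, and use the absolute loss, so that $\kappa=1$. Set $h_t(x)=t\delta+x$ for even $t$ and $h_t(x)=(t+1)\delta-x$ for odd $t$. The attack alternates between the endpoints, and Eq. (2) holds with equality. The final error is $(T+1)\delta$, and $\bar\epsilon=\hat J=(T+1)\delta/2$.

(c) Let $\mathcal X=\{0\}$, $h_t=0$ and $\ell(a,y)=M|a-y|$. The label is $1$ with probability $1/(2n(T+1))$ and $0$ otherwise. With probability at least $1/2$, all observed labels vanish, and then $\bar\epsilon=\hat J=0$.

(d) Let $\mathcal X=[0,2\delta]$, with label $0$ and the absolute loss, so that $\kappa=1$. The input is $\delta$ with probability $1/(2n)$ and $0$ otherwise. For $t<T$, let $h_t=0$ and let $A_t$ send both inputs to $0$. Let $h_T(x)=\max\{x-\delta,0\}$, and let $A_T$ send $0$ to $0$ and $\delta$ to $2\delta$. All attacks are optimal, and Eq. (2) holds. With probability at least $1/2$, batch $T$ contains only the input $0$. Then $\bar\epsilon=\hat J=0$, whereas $\epsilon^{adv}(h_T)=\delta/(2n)$. ∎
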